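\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\MQ}{\mathrm{Q}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\tm}{t_{\operatorname{mix}}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\hs}{\hat\sigma}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rmd}{\mathrm{d}}
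\newcommand{\rmi}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}

\title{Finite-sample error bars and run lengths from overlapped batch means for uniformly ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference based on the overlapped batch mean (OBM) variance estimator for a $[0,1]$-valued function of a uniformly geometrically ergodic Markov chain, given an upper bound $\tm$ on its mixing time. We prove that, for a suitable batch size, the usual interval built from the OBM standard error and the Gaussian quantile $z=\Phi^{-1}(1-\delta/2)$ has coverage at least $1-\delta$ for every sample size $n$ and every initial distribution, once it is widened by $C\tm\log(2/\delta)/n$. For $\delta\le 0.3$ we also give a three-stage sampling rule which estimates the stationary mean within $\varepsilon$ with probability at least $1-\delta$. Its expected number of steps is at most $z^2\sigma^2/\varepsilon^2+C\tm\log(2/\delta)/\varepsilon$, where $\sigma^2$ is the unknown asymptotic variance. The leading terms are exactly those prescribed by the central limit theorem, and the order of neither correction can be improved uniformly over the class. The constants are universal, although we do not compute them. Neither reversibility nor a lower bound on $\sigma$ is assumed.
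\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\MK$ be a Markov kernel on a measurable space $(\Zset,\mathcal Z)$ with invariant distribution $\pi$, and let $(Z_k)_{k\ge0}$ be the associated chain with initial distribution $\xi$. For a measurable $f:\Zset\to[0,1]$, the mean $\pi(f)$ is estimated by $\pi_n(f)=n^{-1}\sum_{k=1}^nf(Z_k)$. The error of this estimate is commonly reported through the interval
\begin{equation}
\label{eq:usual}
\pi_n(f)\pm z\hs/\sqrt n,\qquad 2\bP(z)=\delta,
\end{equation}
where $\bP=1-\Phi$ is the standard Gaussian tail and $\hs^2$ estimates the asymptotic variance $\sigma^2$. To reach an accuracy $\varepsilon$, the chain is run for about $z^2\hs^2/\varepsilon^2$ steps. Both practices are justified by limit theorems \citep{glynn1992,jones2006,flegal2010}. We ask how much has to be added to the interval, and to the run length, for the stated confidence to hold exactly.

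\citet{moulines2025} gave non-asymptotic moment bounds for $\hs^2-\sigma^2$, with explicit dependence on the mixing time, when $\hs^2$ is the overlapped batch mean (OBM) estimator. For a fixed chain with $\sigma>0$, inflating $\hs$ by their bound adds a term of order $n^{-3/4}$ to \eqref{eq:usual}. Even the optimal root mean squared error of the OBM estimator, of order $n^{-1/3}$, would leave $n^{-5/6}$. We show that the fluctuations of $\hs$ do not have to be paid for in this way. With a suitable batch size, it is enough to widen \eqref{eq:usual} by $C\tm\log(2/\delta)/n$ (Theorem~\ref{th:valid}). Likewise, a three-stage rule reaches accuracy $\varepsilon$ after at most
\[
z^2\sigma^2/\varepsilon^2+C\tm\log(2/\delta)/\varepsilon
\]
steps on average, without knowing $\sigma$ (Theorem~\ref{th:stop}). The bound on the mixing time, which is often pessimistic, enters only the second-order terms.

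\paragraph{Problem setting.} We work with uniformly geometrically ergodic kernels, as do \citet{moulines2025}.

\begin{assum}
\label{as:uge}
The kernel $\MK$ has an invariant distribution $\pi$, and $\tm\ge1$ is an integer such that
$\sup_{w,w'\in\Zset}\mathsf d_{\operatorname{tv}}(\MK^{\tm}(w,\cdot),\MK^{\tm}(w',\cdot))\le1/4$.
\end{assum}

Here $\mathsf d_{\operatorname{tv}}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Put $X_k=f(Z_k)-\pi(f)$. Under A\ref{as:uge} we have $\|\MK^kf-\pi(f)\|_\infty\le4^{-\lfloor k/\tm\rfloor}$. Hence $g=\sum_{k\ge0}\{\MK^kf-\pi(f)\}$ solves the Poisson equation $g-\MK g=f-\pi(f)$, and $\|g\|_\infty\le4\tm/3$. The variables
\begin{equation}
\label{eq:M}
M_k=g(Z_k)-\MK g(Z_{k-1})=X_k+\MK g(Z_k)-\MK g(Z_{k-1})
\end{equation}
are martingale increments. The asymptotic variance is $\sigma^2=\PE_\pi M_1^2=\sum_{h\in\mathbb Z}\rho(h)$, where $\rho(h)=\PE_\pi X_0X_{|h|}$. It may be zero.

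A \emph{taper} of length $b$ is a sequence $\psi:\mathbb Z\to[0,1]$ which vanishes outside $\{1,\dots,b\}$ and satisfies $\sum_\ell|\psi_{\ell+1}-\psi_\ell|\le2$ and $|\psi|^2:=\sum_\ell\psi_\ell^2\ge b/3$. For $1\le b\le n$ we define
\begin{equation}
\label{eq:obm}
\hs^2=\frac1{(n-b+1)|\psi|^2}\sum_{t=0}^{n-b}\Bigl(\sum_{\ell=1}^b\psi_\ell\{f(Z_{t+\ell})-\pi_n(f)\}\Bigr)^2 .
\end{equation}
The flat taper $\psi_\ell=1$ gives the OBM estimator of \citet{meketon1984}. We also use the tent taper $\psi_\ell=2\min(\ell,b+1-\ell)/(b+1)$. Tapering is a standard way to reduce bias, see \citet{paparoditis2001}.

\paragraph{Related work.} Bernstein inequalities for Markov chains \citep{paulin2015} contain a population variance. Empirical versions, well known for independent data \citep{maurer2009}, were obtained for regenerative processes by \citet{jerison2026} and \citet{banerjee2026}. These use observed regeneration times, and their leading terms involve cycle lengths rather than $\sigma$. Moreover, a Chernoff bound gives at best the multiplier $\sqrt{2\log(2/\delta)}$. For $\delta=0.05$ this is $2.72$ instead of $1.96$, which almost doubles the run length. Finite-sample intervals that attain the Gaussian quantile to first order are known for independent data \citep{austern2022} and for data with a constant conditional mean \citep{ramdas2026}.

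That the fluctuations of $\hs$ affect coverage only to second order is known from asymptotic expansions, see \citet{sun2008}. \citet{jirak2025} and \citet{jirakwu2026} prove Berry--Esseen bounds of order $n^{-1/2}$ for Studentized weakly dependent sums. These control the absolute error, with constants that depend on a lower bound for $\sigma$. Relative errors for self-normalized dependent sums are studied by \citet{chen2016} and in \citet{optimal2026}. Our Theorem~\ref{th:cramer} is a by-product of this type. Theorem~\ref{th:valid}, in contrast, restricts neither $z$, nor $n$, nor $\sigma$.

Fixed-width rules are asymptotically valid as $\varepsilon\to0$ \citep{chow1965,glynn1992,jones2006}. For independent Gaussian data, \citet{simons1968} showed that a bounded number of extra observations restores exact coverage. The three-stage design is due to \citet{hall1981}. The non-asymptotic variance-adaptive algorithms of \citet{dagum2000} for independent data and of \citet{cousins2020} for Markov chains lose at least a constant factor in the leading term. We are not aware of an earlier rule for Markov chains that combines guaranteed coverage with the leading cost $z^2\sigma^2/\varepsilon^2$.

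\paragraph{Notation.} We write $\PP,\PE$ for $\PP_\xi,\PE_\xi$, and $\bar z=\max(z,1)$. The letters $C,c$ denote positive universal constants that may change from line to line. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal too. In bounds that involve a fixed exponent, always called $q$, they may depend on $q$.

\section{Confidence intervals and run lengths based on the OBM estimator}
\label{sec:main}
All results of this section hold for every initial distribution $\xi$ and every measurable $f:\Zset\to[0,1]$. Their proofs are given in Section~\ref{sec:proofs}.

\begin{theorem}
\label{th:valid}
Assume A\ref{as:uge}. There is a universal constant $C_0\ge1$ such that, for all $1\le b\le n$, every taper of length $b$ and every $z\ge0$,
\[
\PP\biggl(\pi_n(f)-\pi(f)>\frac{z\hs}{\sqrt n}+C_0\Bigl(\frac b{b_\star}+\frac{b_\star}b\Bigr)\frac{\tm\bar z^2}n\biggr)\le\bP(z),
\qquad\text{where } b_\star=\frac{\sqrt{n\tm}}{\bar z}.
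\]
\end{theorem}

Replacing $f$ by $1-f$ gives the same bound for the lower tail. The next result shows that $\bP(z)$ is also the actual tail probability, up to a small relative error, when $n$ is large enough.

\begin{theorem}
\label{th:cramer}
Assume A\ref{as:uge} and $\sigma>0$. For $1\le b\le n$, a taper of length $b$ and $z\ge0$, put
$\mathsf e=\frac{\tm}{\sigma^2}\bigl(\frac{\bar z^2\tm}b+\frac{\bar z^4b}n\bigr)$. If $\mathsf e\le c$, then
\[
\biggl|\frac{\PP\bigl(\sqrt n\{\pi_n(f)-\pi(f)\}>z\hs\bigr)}{\bP(z)}-1\biggr|\le C\mathsf e .
\]
\end{theorem}

The length of the interval is controlled by an elementary bias computation.

\begin{proposition}
\label{prop:mean}
Assume A\ref{as:uge} and let $1\le b\le n$. Then $\PE\hs^2\le\sigma^2+C\tm^2/b$ for every taper, and $\PE\hs^2\le\sigma^2+C(\tm^3/b^2+\tm^2/n)$ for the tent taper.
\end{proposition}

\begin{corollary}
\label{cor:interval}
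Assume A\ref{as:uge}. Let $\delta\in(0,1)$, $2\bP(z)=\delta$ and $b=\min(\lceil b_\star\rceil,n)$. For every $n\ge1$ and every taper, the interval $\pi_n(f)\pm\hat w$ with
\[
\hat w=z\hs/\sqrt n+3C_0\tm\bar z^2/n
\]
contains $\pi(f)$ with probability at least $1-\delta$. For the tent taper and $n\ge\tm\bar z^2$,
\[
\PE\hat w\le z\sigma/\sqrt n+C\tm\log(2/\delta)/n .
\]
\end{corollary}
\begin{proof}
If $n<\tm\bar z^2$, the interval contains $[0,1]$. Otherwise $b_\star\le b\le2b_\star$, and we apply Theorem~\ref{th:valid} to $f$ and $1-f$. The second claim follows from Proposition~\ref{prop:mean} and $\bar z^2\le2\log(2/\delta)$.
\end{proof}

We turn to the run length. Fix $\varepsilon\in(0,1)$ and $z\ge1$, which covers all $\delta\le0.3$. Let $J$ be the least integer with $2^J\ge1/\varepsilon$. Given a constant $C_\star\ge1$, put
\[
b=3\tm2^J,\qquad n_0=2b\lceil C_\star z^2\rceil .
\]
\begin{enumerate}[(1)]
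\item Make a pilot run of $n_0$ steps. For each level $i=0,\dots,J$, cut it into batches of length $3\tm2^i$ and group these into consecutive disjoint pairs. Call a pair \emph{separated} if its two sums of $f$ differ by more than $24\tm$. Let $\hat\imath$ be the least level at which at least half of the pairs are separated, or $\hat\imath=J$ if there is none.
\item Reset the time index to $0$ and continue for $n_1=b\lceil z^22^{J-\hat\imath}/8\rceil$ steps. From these steps compute the OBM estimator $\hs^2$ with batch size $b$.
\item Continue until time $\hat n$, the least multiple of $b$ that is at least $n_0+\max(4n_1,z^2\hs^2/\varepsilon^2)$. Return $\pi_{\hat n}(f)$, the average over stages (2) and (3).
\end{enumerate}

\begin{theorem}
\label{th:stop}
Assume A\ref{as:uge}. There is a universal choice of $C_\star$ such that, for all $\varepsilon\in(0,1)$ and $z\ge1$,
\[
\PP\bigl(|\pi_{\hat n}(f)-\pi(f)|>\varepsilon\bigr)\le2\bP(z),\qquad
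\PE[n_0+\hat n]\le\frac{z^2\sigma^2}{\varepsilon^2}+\frac{C\tm z^2}\varepsilon .
\]
\end{theorem}

A two-point argument shows that, for $\delta\le1/2$, the corrections in Corollary~\ref{cor:interval} and Theorem~\ref{th:stop} have the smallest order that can hold uniformly.

\begin{proposition}
\label{prop:lower}
Let $\Zset=\{0,1\}$, $f(w)=w$ and $Z_0=0$. Consider non-randomized procedures whose error probability is at most $\delta<1$ for every kernel satisfying A\ref{as:uge} with a given $\tm$. There is such a kernel with $\sigma=0$ under which every confidence interval based on $n$ steps has length at least $\min\{1/2,\tm\log(1/\delta)/(3n)\}$, and every sequential estimator with accuracy $\varepsilon\le1/6$ uses at least $\tm\log(1/\delta)/(9\varepsilon)$ steps.
\end{proposition}

We have not computed $C_0$ and $C_\star$, and numerical use of these results would require doing so. Theorem~\ref{th:stop} concerns the three-stage rule only, and not the rule that checks the width after every step.

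The proofs rest on the following observation. Tilt the law of the chain so that a deviation of $z$ standard errors becomes typical. The main fluctuation of $\hs^2$ is a centered quadratic form in martingale increments. It is much larger than the correction that we allow, but the tilt moves its mean only by the size of that correction. It therefore enters the Fourier transform of the Studentized statistic essentially through its square.

\section{Postponed proofs}
\label{sec:proofs}
We use four lemmas from Section~\ref{sec:ineq}, which depend on the present section only through notation. We also use the following standard bounds, valid for $z,r\ge0$:
\begin{equation}
\label{eq:gauss}
e^{-2\bar z^2}\le\bP(z)\asymp\frac{e^{-z^2/2}}{\bar z},\qquad
\bP(z+r)\le e^{-r\bar z/2}\bP(z),\qquad
\bP(\sqrt{z^2+r})\le e^{-r/2}\bP(z).
\end{equation}

\subsection{Decomposition of the estimator}
\label{sec:decomp}
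Let $m=3\tm$. The $j$-th \emph{block} is $Y_j=(Z_{(j-1)m},\dots,Z_{jm})$, and $\cG_j=\sigma(Z_k:k\le jm)$. For a scale parameter $\beta\ge1$ we put $\sh=6\beta\tm$ and
\[
D_j=\frac1\sh\sum_{k=(j-1)m+1}^{jm}M_k,\qquad s^2=\PE_\pi D_1^2=\frac{m\sigma^2}{\sh^2}.
\]
By \eqref{eq:M}, $|D_j|\le1/\beta$. In particular $s\le1/\beta$ and $\sigma^2\le12\tm$. Set
\[
N=\lfloor n/m\rfloor+1,\quad B=\frac bm,\quad V=Ns^2,\quad\hat V=\frac{n\hs^2}{\sh^2},\quad S=\sum_{j=1}^ND_j,\quad S_X=\frac1\sh\sum_{k=1}^nX_k .
\]
Then $|S_X-S|\le1$. We write $\omega\cdot D=\sum_{j\le N}\omega_jD_j$. Let $\PP_\vartheta$ be the law with density $e^{\vartheta S}/\PE e^{\vartheta S}$ with respect to $\PP$. Its expectation and $L^q$ norm are $\PE_\vartheta$ and $\|\cdot\|_{q,\vartheta}$, and $\|\cdot\|_q=\|\cdot\|_{q,0}$.

In Sections~\ref{sec:decomp} and~\ref{sec:linear} we assume that $\theta>0$ satisfies
\begin{equation}
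\label{eq:standing}
\theta\le\theta_0,\qquad x:=\theta\sqrt V\asymp\bar z,\qquad\frac{\sqrt N}{\beta x}\lesssim B\lesssim\frac1{\theta s^2},
\end{equation}
where $\theta_0$ is small enough in terms of the implied constants. We put
\[
K=\theta V=x\sqrt V=x^2/\theta,\qquad\lambda=\theta^3V=\theta x^2 .
\]
Since $s\le1/\beta$, \eqref{eq:standing} gives $B\gtrsim1/\theta$ and $b/n\lesssim1/K\lesssim\theta$. Thus $B\ge2$, $K\ge1$ and $b\le n/2$. We always write
\[
\zeta=\theta+\rmi a,\qquad|a|\le a_0,\qquad A=|a|\sqrt V,
\]
where $a_0$ is a small universal constant. By Lemma~\ref{lem:operator} and $|\zeta|V\ge1$,
\begin{equation}
\label{eq:mgf}
\PE e^{\zeta S}=\exp\{\zeta^2V/2+\eta\},\qquad|\eta|\le C|\zeta|^3V\le C'\lambda+A^2/4 .
\end{equation}

A \emph{polynomial of degree at most $d$} is a specified sum $F=\sum_EF_E$ over sets $E\subset\{1,\dots,N\}$ with $|E|\le d$, where $F_E$ is a bounded function of $(Y_j)_{j\in E}$. Its restriction to a set $\cA$ is $F^\cA=\sum_{E\subset\cA}F_E$. Products are expanded term by term, taking unions of index sets, so that $(FG)^\cA=F^\cA G^\cA$.

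Let $\omega_t=(\psi_{jm-t})_{j\le N}$ and $\varpi=n/\{(n-b+1)|\psi|^2\}\le6/b$. The main fluctuation of $\hat V$ is described by
\[
H=\theta\varpi\sum_{t=0}^{n-b}\bigl\{s^2|\omega_t|^2-(\omega_t\cdot D)^2\bigr\}.
\]
We regard $H$ as a polynomial of degree two, attaching the constant $s^2\omega_{t,j}^2$ to the set $\{j\}$. Then $H^\cA$ is obtained by replacing $\omega_t$ with $\omega_t\1_\cA$.

\begin{lemma}
\label{lem:H}
Assume A\ref{as:uge} and \eqref{eq:standing}. Let $\cA\subset\{1,\dots,N\}$ and fix $q\ge2$.
\begin{enumerate}[(i)]
\item $\PE_\theta\exp(q\theta H^\cA)\le e^{C\lambda}$.
\item For $\vartheta\in\{0,\theta\}$ and every interval $I\subset\{1,\dots,N\}$ with $s^2|I|\ge1$,
\[
\|H^\cA-H^{\cA\setminus I}\|_{q,\vartheta}\lesssim(1+\sqrt\lambda)\sqrt{\theta s^2|I|}.
\]
In particular, $\|H^\cA\|_{q,\vartheta}\lesssim(1+\sqrt\lambda)\sqrt K$.
\item $|\PE[He^{\zeta S}]|\lesssim|\zeta|^2V\,|\PE e^{\zeta S}|$.
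\end{enumerate}
\end{lemma}
\begin{proof}
Let $B'=\lceil\max\{B,1/(\theta s^2)\}\rceil$, so that $s^2B'\asymp1/\theta$. Let $H_i$ be the part of $H^\cA$ coming from $(i-1)B'm\le t<iB'm$. There are $O(K)$ such parts. The vectors $\omega_t$ with $t$ in one residue class modulo $b$ have disjoint supports. So $\omega=\sum_t\epsilon_t\omega_t\1_\cA$, summed over the indices of $H_i$ in such a class, lies in $[-1,1]^N$ for all signs $\epsilon_t$. Averaging $s^2|\omega|^2-(\omega\cdot D)^2$ over uniform signs removes the cross terms. As there are $b$ classes and $\varpi b\le6$,
\begin{equation}
\label{eq:Hi}
H_i=\theta\int\{s^2|\omega|^2-(\omega\cdot D)^2\}\,\mathfrak m_i(\rmd\omega),
\end{equation}
where $\mathfrak m_i$ is a positive measure of mass at most $6$ on vectors in $[-1,1]^N$ supported in $((i-1)B',(i+1)B']$. By Lemma~\ref{lem:linear}(i), $|\PE[H_ie^{\zeta S}]|\lesssim\theta(|\zeta|/\theta)^2|\PE e^{\zeta S}|$. Summing over $i$ gives (iii).

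Under $\PP_\vartheta$ and given $\cG_j$, the future follows the tilted law of a chain with $N-j$ blocks started at $Z_{jm}$. So Lemma~\ref{lem:linear} applies conditionally on $\cG_{(i-1)B'}$. It shows that $H_i$ has conditional mean $O(\theta)$ and conditional second moment $O(1)$. Also $H_i\le C$ by \eqref{eq:Hi}. Since $e^v\le1+v+Cv^2$ when $v$ is bounded above,
\[
\PE_\theta[e^{2q\theta H_i}\mid\cG_{(i-1)B'}]\le e^{C\theta^2}.
\]
We iterate this over odd and over even $i$, and combine the two bounds by the Cauchy--Schwarz inequality. As $\theta^2K=\lambda$, we get (i).

For (ii), let $L=|I|$, $\omega''=\omega\1_I$ and $\omega'=\omega-\omega''$. The difference is a sum of at most $L/B'+3$ terms
\[
\theta\int\{s^2|\omega''|^2-(\omega''\cdot D)^2-2(\omega'\cdot D)(\omega''\cdot D)\}\,\mathfrak m_i(\rmd\omega).
\]
Each is a difference of two variables of the form \eqref{eq:Hi}, so its conditional mean is $O(\theta)$. By Lemma~\ref{lem:linear}(ii), the conditional $L^{2q}$ norms of $\omega'\cdot D$ and $\omega''\cdot D$ are $O(\theta^{-1/2})$ and $O(s\sqrt{\min(L,B')})$. So each term has conditional $L^q$ norm $O(\sqrt{\theta s^2\min(L,B')})$. Burkholder's inequality, for odd and even $i$ separately, bounds the conditionally centered sum by $C\sqrt{\theta s^2L}$. The conditional means add at most $C\theta(1+\theta s^2L)\lesssim(1+\sqrt\lambda)\sqrt{\theta s^2L}$.
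\end{proof}

The next lemma is a block version of the martingale decomposition of \citet{atchade2014} and \citet{moulines2025}. We keep the square of the non-martingale part as a separate term $R$, because it is nonnegative and can only lengthen the interval.

\begin{lemma}
\label{lem:decomp}
Assume A\ref{as:uge} and \eqref{eq:standing}. There are polynomials $F_1,F_2,F_3$ of degree at most two such that, with $\cU=1+F_1^2+F_2^2+F_3^2$,
\begin{equation}
\label{eq:decomp}
\hat V=V-H/\theta+R+O(K\cU),\qquad0\le R\lesssim N/(\beta^2B).
\end{equation}
For every $\cA$, fixed $q\ge1$ and $\vartheta\in\{0,\theta\}$ we have $\|\cU^\cA\|_{q,\vartheta}\lesssim1$. Moreover, for a suitable $C\ge1$, the event $\cE=\{\lambda\cU\le C(1+\lambda)\}$ satisfies $\PP(\cE^c)\le\theta\bP(z)/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:M} and summation by parts, $\sh^{-1}\sum_k\psi_{k-t}X_k=\omega_t\cdot D+c_t$, where $c_t=\sum_{i=1}^Nc_{t,i}$ and
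\[
\sh c_{t,i}=\sum_{k=(i-1)m+1}^{im}(\psi_{k-t}-\psi_{im-t})X_k+(\psi_{im-t}-\psi_{(i-1)m-t})\MK g(Z_{(i-1)m}).
\]
There are no boundary terms, since $\psi_{-t}=\psi_{Nm-t}=0$. The variable $c_{t,i}$ is a function of $Y_i$, and $\beta|c_{t,i}|$ is at most the variation of $\psi$ on $[(i-1)m-t,im-t]$. Hence $|c_t|\le2/\beta$ and $\sum_t|c_{t,i}|\le2m/\beta$. With $\Psi=\sum_\ell\psi_\ell\le b$,
\[
\hat V=\varpi\sum_t\bigl(\omega_t\cdot D+c_t-\Psi S_X/n\bigr)^2 .
\]
Let $\omega^*=b^{-1}\sum_t\omega_t\in[0,1]^N$, and put
\[
R=\varpi\sum_tc_t^2,\qquad F_1=\frac\varpi K\sum_t(\omega_t\cdot D)c_t,\qquad F_2=\frac SK,\qquad F_3=\frac{\omega^*\cdot D}K .
\]
The terms of $\hat V$ that contain $S_X$ are bounded by a constant times
\[
(b/n)(|S_X|\,|\omega^*\cdot D|+S_X^2)+|S_X|\lesssim K\cU .
\]
Further, $m|\omega_t|^2=|\psi|^2+O(m)$, so $\varpi s^2\sum_t|\omega_t|^2=V+O(V/B+1)=V+O(K)$. This proves \eqref{eq:decomp}.

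We claim that for all $p\ge2$,
\begin{equation}
\label{eq:Fp}
\|F_l^\cA\|_p\lesssim(1+\sqrt p/x)\sqrt{1+p/V},\qquad l=1,2,3 .
\end{equation}
For $l=2,3$ this is Lemma~\ref{lem:linear}(ii). For $l=1$ write $KF_1^\cA=\sum_jD_j\Gamma_j$, where
\[
\Gamma_j=\1_\cA(j)\sum_{i\in\cA}\varpi\sum_t\omega_{t,j}c_{t,i}.
\]
The $i$-th term of $\Gamma_j$ is a function of $Y_i$ of size $O(1/(\beta B))$, and it vanishes if $|i-j|>2B$. So $|\Gamma_j|\lesssim1$. By A\ref{as:uge}, the increments $d_{kj}=\PE[\Gamma_j\mid\cG_k]-\PE[\Gamma_j\mid\cG_{k-1}]$ are bounded by a geometric series with sum $O(1/(\beta B))$. They vanish for $k>j+2B$. We have
\[
KF_1^\cA=\sum_jD_j\PE[\Gamma_j\mid\cG_{j-1}]+\sum_k\sum_{j<k}D_jd_{kj}+\sum_jD_jd_{jj}.
\]
The first two sums are martingales with increments $O(1)$. Their predictable variations are at most $C\sum_j\PE[D_j^2\mid\cG_{j-1}]$ and $C\sum_k(B^{-1}\sum_{k-2B\le j<k}|D_j|)^2\lesssim\sum_jD_j^2$. By \eqref{eq:standing}, the third sum is at most $Cx(\sum_jD_j^2)^{1/2}$ in absolute value. Now \eqref{eq:rosenthal} and Lemma~\ref{lem:positive} give $\|KF_1^\cA\|_p\lesssim(\sqrt p+x)\sqrt{V+p}$, which is \eqref{eq:Fp}.

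By Lemma~\ref{lem:operator}, the density of $\PP_\theta$ has second moment at most $e^{Cx^2}$. With $k=1+x^2$, the Cauchy--Schwarz inequality gives
\[
\|F_l^\cA\|_{2q,\vartheta}\le\|F_l^\cA\|_{2qk,\vartheta}\lesssim\|F_l^\cA\|_{4qk}\lesssim1 .
\]
Finally, \eqref{eq:Fp} and Markov's inequality give $\PP(\cU>C(1+p/x^2))\le e^{-p}$ for $2\le p\le V$. Take $p=2\bar z^2+\log(4/\theta)$, which is at most $V=x^2/\theta^2$ for small $\theta_0$. Then $\lambda p/x^2=\theta p\lesssim1+\lambda$, and \eqref{eq:gauss} gives the last claim.
\end{proof}

\subsection{Tails of the linearized statistic}
\label{sec:linear}
Put $\cW=\cU+H^2/(Kx^2)$. Discarding the event that $\cW$ is large would cost a logarithmic factor, so we carry $\cW$ as a weight in the Fourier transform. The proof of the next lemma combines two classical devices. One removes a group of variables from the quadratic part, as for $U$-statistics \citep{callaert1978}. The other conditions on the path outside an interval \citep{gotze1983}.

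\begin{lemma}
\label{lem:decay}
Assume A\ref{as:uge} and \eqref{eq:standing}. For $G\in\{H^2/K,\cW^2\}$, $\gamma\in[0,1]$ and $|a|\le a_0$,
\[
\bigl|\PE_\theta[G\exp(\rmi aS+\gamma\zeta H)]\bigr|\lesssim e^{C\lambda}(1+A)^{-3}.
\]
\end{lemma}
\begin{proof}
The polynomial $G$ has degree at most $8$. By Lemmas~\ref{lem:H} and~\ref{lem:decomp}, all fixed moments of $G^\cA$ and $e^{\gamma\theta H^\cA}$ under $\PP_\theta$ are $O(e^{C\lambda})$, uniformly in $\cA$. This proves the claim when $A$ is bounded by a constant. Suppose now that $A$ is large.

Choose an interval $I\subset\{1,\dots,N\}$ made of $43$ consecutive intervals $I_1,\dots,I_{43}$, each of length $L=\lfloor NA^{-5/3}/43\rfloor$. Since $N\ge V\ge A^2$, we have $s^2L\asymp VA^{-5/3}\ge A^{1/3}$ and $a^2s^2L\asymp A^{1/3}$. Let $H'=H^{I^c}$. From $\theta^3=\lambda/V\le\lambda/A^2$ we get
\[
|\zeta|\sqrt K\le\sqrt\lambda+A\sqrt\theta\lesssim(1+\lambda)A^{2/3}.
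\]
Hence Lemma~\ref{lem:H}(ii) gives, for every $\cA\supset I^c$,
\begin{equation}
\label{eq:small}
\|\zeta(H^\cA-H')\|_{q,\theta}\lesssim e^{C\lambda}|\zeta|\sqrt K\,A^{-5/6}\lesssim e^{C\lambda}A^{-1/6}.
\end{equation}
By Taylor's formula,
\[
e^{\gamma\zeta H}=e^{\gamma\zeta H'}\sum_{k=0}^{17}\frac{\{\gamma\zeta(H-H')\}^k}{k!}+O\bigl(|\zeta(H-H')|^{18}(e^{\gamma\theta H}+e^{\gamma\theta H'})\bigr).
\]
By \eqref{eq:small} and H\"older's inequality, the remainder contributes $O(e^{C\lambda}A^{-3})$.

For $k\le17$, the polynomial $F=G\{\zeta(H-H')\}^k$ has degree at most $42$. So none of its index sets meets all the intervals $I_l$. Inclusion--exclusion gives
\[
F=\sum_{\emptyset\ne E\subset\{1,\dots,43\}}(-1)^{|E|+1}F^{\cA(E)},\qquad\cA(E)=\Bigl(\bigcup_{l\in E}I_l\Bigr)^c .
\]
Fix $E$ and $l\in E$. Write $I_l=(i,i+L]$ and $S_l=\sum_{j\in I_l}D_j$. The variable $\Xi=F^{\cA(E)}e^{\gamma\zeta H'+\rmi a(S-S_l)}$ satisfies $\|\Xi\|_{2,\theta}\lesssim e^{C\lambda}$. It is measurable with respect to $\mathcal O=\sigma(Z_t:t\le im\text{ or }t\ge(i+L)m)$. Put $\chi=\PE_\theta[e^{\rmi aS_l}\mid\mathcal O]$. Since $|\chi|\le1$,
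\[
|\PE_\theta[\Xi e^{\rmi aS_l}]|\lesssim e^{C\lambda}(\PE_\theta|\chi|)^{1/2}.
\]
By the Markov property, $\chi$ is a function of $(Z_{im},Z_{(i+L)m})$. Thus $\PE_\theta|\chi|=\PE_\theta[u(Z_{im},Z_{(i+L)m})e^{\rmi aS_l}]$ for some function $u$ with $|u|\le1$. We condition on $\cG_i$ and use the operators of Lemma~\ref{lem:operator}:
\[
\PE_\theta|\chi|\le\frac{\|\cK_\theta^i\1\|_\infty\,\|\cK_\zeta^L\|_{\infty\to\infty}\,\|\cK_\theta^{N-i-L}\1\|_\infty}{\PE e^{\theta S}}\lesssim e^{C\lambda-a^2s^2L/4}.
\]
So each of the boundedly many polynomial terms is $O(e^{C\lambda-cA^{1/3}})$.
\end{proof}

\begin{proposition}
\label{prop:tail}
Assume A\ref{as:uge} and \eqref{eq:standing}. Let $T=S+\gamma H$ with $\gamma\in[0,1]$. For all $y\in\mathbb R$ and $r\ge1$,
\begin{align}
|\PP(T>y)-\bP(y/\sqrt V)|&\lesssim(\lambda/x)\,e^{C\lambda}e^{x^2/2-\theta y},\label{eq:tail}\\
\PE\bigl[e^{\theta T}\1\{|T-y|\le rx^2\cW\}\bigr]&\lesssim r(\lambda/x)\,e^{C\lambda}e^{x^2/2}.\label{eq:strip}
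\end{align}
\end{proposition}
\begin{proof}
Let $\mu(\rmd t)=e^{-x^2/2}\PE[e^{\theta T}\1\{T\in\rmd t\}]$ and $\nu=\mathcal N(\theta V,V)$. Their Fourier transforms are $e^{-x^2/2}\PE e^{\zeta T}$ and $e^{-x^2/2}e^{\zeta^2V/2}$. We expand
\[
\PE e^{\zeta T}=\PE e^{\zeta S}+\gamma\zeta\PE[He^{\zeta S}]+\gamma^2\zeta^2\int_0^1(1-v)\PE[H^2e^{\zeta S+v\gamma\zeta H}]\,\rmd v .
\]
We apply \eqref{eq:mgf}, Lemma~\ref{lem:H}(iii) and Lemma~\ref{lem:decay} to the three terms, and obtain
\[
|\hat\mu(a)-\hat\nu(a)|\lesssim e^{C\lambda}\bigl\{|\zeta|^3Ve^{-A^2/4}+|\zeta|^2K(1+A)^{-3}\bigr\}.
\]
Since $|\zeta|\le(x+A)/\sqrt V$, the integral of $|\hat\mu-\hat\nu|/|\zeta|+|\hat\nu|$ over $|a|\le a_0$ is $O(e^{C\lambda}x^2/\sqrt V)$. As $x^2/\sqrt V=\lambda/x$, Lemma~\ref{lem:smooth}(ii), multiplied by $e^{x^2/2-\theta y}$, gives \eqref{eq:tail}.

By Lemmas~\ref{lem:decay} and~\ref{lem:smooth}(i), the measure $e^{-x^2/2}\PE[\cW^2e^{\theta T}\1\{T\in\rmd t\}]$ gives mass $O(e^{C\lambda}/\sqrt V)$ to every unit interval. Since $\cW\ge1$,
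\[
\1\{|T-y|\le rx^2\cW\}\le\sum_{k\ge0}4^{-k}\cW^2\1\{|T-y|\le2^{k+1}rx^2\},
\]
and \eqref{eq:strip} follows by summation.
\end{proof}

\subsection{Proof of Theorems~\ref{th:valid} and~\ref{th:cramer}}
Take $\beta=b/b_\star+b_\star/b$, $x=\bar z$ and $\theta=x/\sqrt V$, with $\theta=\infty$ if $\sigma=0$. Put
\[
T^*=S_X-z\sqrt{\hat V}+z\sqrt V,\qquad y_r=z\sqrt V+rx^2 .
\]
Theorem~\ref{th:valid} states that $\PP(T^*>y_r)\le\bP(z)$ for a universal $r$.

If $\theta\le\theta_0$, then $N\ge V\ge2$, so $b_\star/m\asymp\sqrt N/x$. As $b_\star/\beta\le b\le\beta b_\star$ and $\beta\le1/s$, condition \eqref{eq:standing} holds with universal implied constants. By \eqref{eq:gauss}, for $r\ge0$,
\begin{equation}
\label{eq:shift}
\bP(y_r/\sqrt V)\le e^{-r\lambda/2}\bP(z),\qquad x^{-1}e^{x^2/2-\theta y_r}\lesssim e^{-r\lambda}\bP(z).
\end{equation}

\emph{Case 1: $\theta>\theta_0$.} Here $V\lesssim x^2$, so Lemma~\ref{lem:linear}(ii) gives $\|S\|_{2x^2}\lesssim x^2$. For large $r$, Markov's inequality yields $\PP(T^*>y_r)\le\PP(S_X>rx^2)\le e^{-2x^2}\le\bP(z)$.

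\emph{Case 2: $\theta\le\theta_0$ and $\lambda>1$.} From $\sqrt{\hat V}\ge\min(\sqrt V,\hat V/\sqrt V)$ and \eqref{eq:decomp},
\begin{equation}
\label{eq:crude}
T^*\le\max\{S,S+(z/x)H\}+Cx^2\cU .
\end{equation}
On $\cE$ we have $\cU\lesssim1$. Using \eqref{eq:tail} with $\gamma=0$ and $\gamma=z/x$, and then \eqref{eq:shift}, we get for large $r$
\[
\PP(T^*>y_r)\le2e^{(C-r/2)\lambda}\bP(z)+\theta\bP(z)/4\le\bP(z).
\]

\emph{Case 3: $\theta\le\theta_0$ and $\lambda\le1$.} Let $T=S+zH/(2x)$ and
\[
\Delta=(\hat V-R-V)/V=-H/K+O(\theta\cU).
\]
We have $\sqrt{(1+\Delta)_+}\ge1+\Delta/2-\Delta^2/2$ for every real $\Delta$. On $\cE$ we also have $\lambda\cU\lesssim1$. Therefore, on $\cE$,
\begin{equation}
\label{eq:fine}
T^*\le T+C(x^2\cU+H^2/K+\lambda\cU^2)\le T+Cx^2\cW .
\end{equation}
We split the event $\cE\cap\{T^*>y\ge T\}$ according to the size of $H$.

If $H^2\le V$, then $\theta x^2\cW=\lambda\cU+H^2/V\lesssim1$. So \eqref{eq:fine} gives $|T-y|\le Cx^2\cW$ and $e^{\theta(T-y)}\gtrsim1$. By \eqref{eq:strip}, this part has probability $O((\lambda/x)e^{x^2/2-\theta y})$.

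If $H^2>V$, we use \eqref{eq:crude}, which holds for all $\lambda$ and gives $\theta(S+H_+-y)\ge-C$. By Lemma~\ref{lem:H} and \eqref{eq:mgf}, this part has probability at most
\[
Ce^{-\theta y}\,\PE[e^{\theta S+\theta H_+}H^2/V]\lesssim\theta e^{x^2/2-\theta y}\le(\lambda/x)e^{x^2/2-\theta y}.
\]
Together with \eqref{eq:tail} and \eqref{eq:shift}, these bounds give, for all $r\ge0$,
\begin{equation}
\label{eq:upper}
\PP(T^*>y_r)\le\bigl\{(1+C\lambda)e^{-r\lambda/2}+\theta/4\bigr\}\bP(z).
\end{equation}
For $r\ge2C+2$ the braces are at most $e^{-\lambda}+\theta/4\le1$, because $\theta\le\lambda\le1$. This completes the proof of Theorem~\ref{th:valid}.

For Theorem~\ref{th:cramer}, let $R_0\asymp N/(\beta^2B)$ be the bound on $R$ in \eqref{eq:decomp}. Using $V\ge n\sigma^2/\sh^2$ and $\sigma^2\le12\tm$, we find
\[
\theta\le\lambda\le\frac{6\sqrt{\tm}}\sigma\Bigl(\frac{x^2\tm}b+\frac{x^4b}n\Bigr)\lesssim\mathsf e,
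\qquad\theta^2R_0\lesssim\frac{x^2\tm^2}{\sigma^2b}\le\mathsf e .
\]
So we are in Case 3 when $c$ is small, and \eqref{eq:upper} with $r=0$ is the upper bound. For the lower bound, $\sqrt{\hat V}\le(\hat V+V)/(2\sqrt V)$ and \eqref{eq:decomp} give $T^*\ge T-\theta R_0-Cx^2\cW$. With $y=y_0+\theta R_0$, Proposition~\ref{prop:tail} yields
\begin{align*}
\PP(T^*>y_0)&\ge\PP(T>y)-\PP(y<T\le y+Cx^2\cW)\\
&\ge\bP(z+\theta R_0/\sqrt V)-C\lambda\bP(z)\ge(1-C\theta^2R_0-C\lambda)\bP(z).
\end{align*}
The last step uses $\Phi'(z)\lesssim x\bP(z)$. \qed

\subsection{Proof of Theorem~\ref{th:stop}}
Take $\beta=1$ and $\theta=\varepsilon/(2s^2)$, with $\theta=\infty$ if $\sigma=0$. Put $n_*=z^2\sigma^2/\varepsilon^2$. Let $N_*,N_0,N_1,\hat N$ denote $n_*,n_0,n_1,\hat n$ divided by $m$. Then
\[
B=2^J\in[1/\varepsilon,2/\varepsilon),\qquad\frac1{2\theta}\le s^2B\le\frac1\theta,\qquad N_*=\frac{4z^2s^2}{\varepsilon^2}.
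\]
The sample sizes do not change if $f$ is replaced by $1-f$. So for coverage it suffices to bound the probability of $\pi_{\hat n}(f)-\pi(f)>\varepsilon$ by $\bP(z)$. By \eqref{eq:M}, this event implies
\[
T:=\sum_{j\le\hat N}D_j-\varepsilon\hat N/2>-1 .
\]
In Steps 1--3, neither $\theta_0$ nor the implied constants depend on $C_\star$.

\emph{Step 1: the pilot run.} At level $i$, the difference of the two sums in a pair, divided by $\sh$, is within $1$ of a sum $\omega\cdot D$ with $2^{i+1}$ coefficients $\pm1$. The threshold is $24\tm=4\sh$. Given the past, $(\omega\cdot D)^2$ has mean at most $2^{i+1}s^2+\sum_{j\ge0}64^{-j}$. If $2^is^2\le1$, Chebyshev's inequality shows that a pair is separated with conditional probability at most $0.34$.

On the other hand, by Lemmas~\ref{lem:operator} and~\ref{lem:smooth}(i), the conditional probability of $|\omega\cdot D|\le5$ is $O((2^is^2)^{-1/2})$. So there is a universal $C_1\ge2$ such that a pair is separated with conditional probability at least $2/3$ when $2^is^2\ge C_1$. In either case, the Azuma--Hoeffding inequality shows that the majority goes the other way with probability at most
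\[
p_i=\exp(-C_\star z^22^{J-i}/20).
\]
Since $\sum_i2^{J-i}p_i\lesssim1$, every event $\mathcal B$ satisfies $\PE[2^{J-\hat\imath}\1_{\mathcal B}]\le C+2^Js^2\PP(\mathcal B)$. Therefore
\begin{equation}
\label{eq:n1}
\PE[n_1\1_{\mathcal B}]\lesssim z^2b\,\{1+\PP(\mathcal B)/\theta\}.
\end{equation}

Suppose that $\theta\le\theta_0$, and call the pilot \emph{good} if $1<2^{\hat\imath}s^2<2C_1$. Let $i_1$ be the least level with $2^{i_1}s^2\ge C_1$. Then $i_1\le J$ and $2^{J-i_1}\gtrsim1/\theta$. For large $C_\star$,
\begin{equation}
\label{eq:pilot}
\PP(\text{the pilot is not good})\le\sum_{i\le i_1}p_i\le2e^{-cC_\star z^2/\theta}\le\theta\bP(z)/4 .
\end{equation}
After a good pilot, $N_*\lesssim N_1\le N_*/8+B$. As $B\le\theta N_*$, we get $N_1+1\le N_*/5$.

\emph{Step 2: coverage for $\theta>\theta_0$.} Here $s^2\lesssim\varepsilon$. Lemma~\ref{lem:operator} and Chernoff's bound with a small constant parameter give
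\[
\PP\Bigl(\sum_{j\le kB}D_j>\varepsilon kB/2-1\Bigr)\le Ce^{-ck},\qquad k\ge1 .
\]
Since $\hat N=kB$ for some $k\ge2C_\star z^2$, a union bound gives $\PP(T>-1)\le\bP(z)$ for large $C_\star$.

\emph{Step 3: coverage for $\theta\le\theta_0$.} We condition on a good pilot, which fixes $n_1$ and changes only the initial distribution. We use Section~\ref{sec:decomp} with $n=n_1$ and $N=N_1+1\asymp N_*$. Then $x\asymp z$, $\lambda\asymp z^2\theta$ and $B\asymp1/(\theta s^2)\ge\sqrt N/x$. So \eqref{eq:standing} holds, and $R\lesssim K$. Put
\[
W=s^2(N_*+N_0),\qquad\hat W=s^2\hat N,\qquad u=\theta^2s^2N_0\ge C_\star z^2\theta,\qquad\kappa=N_*/N_1\lesssim1 .
\]
Then $\theta^2W=z^2+u$, $\varepsilon\hat N/2=\theta\hat W$ and $\min(W,\hat W)\ge4V$. By \eqref{eq:decomp},
\begin{equation}
\label{eq:d}
d:=z^2(\hs^2/\sigma^2-1)=\kappa\theta^2(\hat V-s^2N_1)=-\kappa\theta H+O(\lambda\cU).
\end{equation}
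Let $\Delta=\theta^2(\hat W-W)$. By the definition of $\hat n$,
\[
0\le\Delta-d\le\theta+(-d-z^2/5)_+\lesssim\theta+d^2 ,
\]
where $\theta$ accounts for the rounding and the positive part for the maximum with $4n_1$. Since $\theta\lesssim\lambda$, Lemmas~\ref{lem:H} and~\ref{lem:decomp} give
\begin{equation}
\label{eq:Delta}
\|\Delta\|_{q,\theta}\lesssim\sqrt\lambda\,e^{C\lambda},\qquad
\|\Delta+\kappa\theta H\|_{q,\theta}\lesssim\lambda e^{C\lambda},\qquad
\|\1_\cE e^{\Delta_-}\|_{q,\theta}\lesssim e^{C\lambda},
\end{equation}
where $\Delta_-=\max(-\Delta,0)$.

Let $\mu(\rmd t)=\PE[\1_\cE e^{\theta T}\1\{T\in\rmd t\}]$ and $\nu(\rmd t)=e^{\theta t}\mathcal N(-\theta W,W)(\rmd t)$. Note that $\zeta^2/2-\zeta\theta=-|\zeta|^2/2$. Hence $\hat\nu(a)=e^{-|\zeta|^2W/2}$. Both $\hat N$ and $\cE$ are $\cG_N$-measurable. Applying Lemma~\ref{lem:operator} to the blocks $N+1,\dots,\hat N$, we get
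\[
\hat\mu(a)=\PE\bigl[\1_\cE\,\cL\exp(-|\zeta|^2\hat W/2+\eta)\bigr],\qquad\cL=e^{\zeta S-\zeta^2V/2},\qquad|\eta|\le C|\zeta|^3\hat W .
\]
We compare this with
\[
\tilde\mu(a)=e^{-|\zeta|^2W/2}\,\PE\Bigl[\cL\Bigl(1+\frac{\kappa|\zeta|^2}{2\theta}H\Bigr)\Bigr].
\]
For $w\in\{W,\hat W\}$ and small $a_0,\theta_0$,
\[
-|\zeta|^2w/2+C|\zeta|^3w\le-a^2w/4-(1/2-4C\theta)\theta^2w\le-A^2-z^2/2-u/3+C'\lambda+\Delta_- ,
\]
and $\Delta_-$ may be omitted when $w=W$. Also $|\zeta|\lesssim\theta(1+A)$. We now make four replacements in turn: we replace $e^\eta$ by $1$, expand the exponential to first order in $\hat W-W=\Delta/\theta^2$, replace $\Delta$ by $-\kappa\theta H$, and remove $\1_\cE$ using $\1_{\cE^c}\le\lambda\cU$. This changes the integrand by at most
\[
C|\cL|(1+A)^4e^{-A^2-z^2/2-u/3+C\lambda}\Bigl\{\1_\cE e^{\Delta_-}(\theta^3\hat W+\Delta^2)+|\Delta+\kappa\theta H|+\lambda\cU(1+\theta|H|)\Bigr\}.
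\]
Here $\theta^3\hat W\lesssim\lambda(1+u+|\Delta|)$. By \eqref{eq:Delta} and Lemmas~\ref{lem:H} and~\ref{lem:decomp}, the braces have $\PP_\theta$-expectation $O(\lambda(1+u)e^{C\lambda})$. By \eqref{eq:mgf}, $\PE[|\cL|F]\le e^{A^2/2+C\lambda}\PE_\theta F$ for every $F\ge0$. This bounds $\hat\mu-\tilde\mu$.

Next, by \eqref{eq:mgf} and Lemma~\ref{lem:H}(iii), the expectation in $\tilde\mu$ differs from $1$ by at most
\[
C(|\zeta|^3V+|\zeta|^4V/\theta)e^{C\lambda+A^2/4}\lesssim\lambda(1+A)^4e^{C\lambda+A^2/4}.
\]
Altogether,
\[
|\hat\mu(a)-\hat\nu(a)|\lesssim\lambda e^{C\lambda}e^{-z^2/2-u/4}e^{-A^2/4}.
\]
Lemma~\ref{lem:smooth}(ii) with $y=-1$ and \eqref{eq:gauss} now give
\begin{align*}
\PP(\{T>-1\}\cap\cE)&\le\bP(\theta\sqrt W-1/\sqrt W)+C(\lambda/x)e^{C\lambda}e^{-z^2/2-u/4}\\
&\le\bP(\sqrt{z^2+u})+C\lambda e^{C\lambda-u/4}\bP(z)\le e^{C'\lambda-u/4}\bP(z).
\end{align*}
In the second line we used that the shift by $1/\sqrt W$ costs at most $e^{\theta-\theta^2W/2}/\sqrt W$, and that $1/\sqrt W\lesssim\lambda/x$. For large $C_\star$ the last bound is at most $e^{-\theta}\bP(z)$. Adding $\PP(\cE^c)$ and \eqref{eq:pilot}, we obtain unconditionally
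\[
\PP(T>-1)\le(e^{-\theta}+\theta/2)\bP(z)\le\bP(z).
\]

\emph{Step 4: the expected cost.} Fix $C_\star$ as required above. By Proposition~\ref{prop:mean}, applied conditionally on the pilot, and since $b\asymp\tm/\varepsilon$,
\[
\PE[n_0+\hat n]\le n_*+Cz^2b+\PE(4n_1-z^2\hs^2/\varepsilon^2)_+ .
\]
If $\theta>\theta_0$, the last term is $O(z^2b)$ by \eqref{eq:n1}. If $\theta\le\theta_0$, pilots that are not good contribute $O(z^2b)$ by \eqref{eq:n1} and \eqref{eq:pilot}. After a good pilot, the positive part is at most $n_*\1\{d\le-z^2/5\}$. By \eqref{eq:d} and Lemmas~\ref{lem:H} and~\ref{lem:decomp} with $\vartheta=0$,
\[
\PP(d\le-z^2/5)\lesssim(\lambda+\lambda^2)/z^4\lesssim\theta .
\]
Since $n_*\theta\le2z^2b$, the proof is complete. \qed

\subsection{Proof of Propositions~\ref{prop:mean} and~\ref{prop:lower}}
\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The $t$-th square in \eqref{eq:obm} is $(\sum_ka_{t,k}X_k)^2$, where $a_{t,k}=\psi_{k-t}-n^{-1}\sum_\ell\psi_\ell$ for $1\le k\le n$ and $a_{t,k}=0$ otherwise. We have $\sum_ka_{t,k}^2\le|\psi|^2$, $|\rho(h)|\le4^{-\lfloor|h|/\tm\rfloor}$ and
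\[
\PE_\pi\Bigl(\sum_ka_{t,k}X_k\Bigr)^2=\sigma^2\sum_ka_{t,k}^2-\sum_{h\ge1}\rho(h)\sum_k(a_{t,k+h}-a_{t,k})^2 .
\]
The last inner sum is $O(h)$ for every taper and $O(h^2/b+hb^2/n^2)$ for the tent taper. This proves both bounds when $\xi=\pi$. For general $\xi$ and $k\le l$,
\[
|\PE X_kX_l-\rho(l-k)|\le2\cdot4^{-\lfloor k/\tm\rfloor-\lfloor(l-k)/\tm\rfloor},
\]
and these errors sum to $O(\tm^2)$. Since $\sum_t|a_{t,k}a_{t,l}|\le\min(n-b+1,2b)$, we get $|\PE\hs^2-\PE_\pi\hs^2|\lesssim\tm^2/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma=1-4^{-1/\tm}\le(\log4)/\tm$. Let $\MK_v$ be the kernel that stays in place with probability $1-\gamma$ and otherwise draws a Bernoulli$(v)$ state. It satisfies A\ref{as:uge} and has $\pi(f)=v$. Under $\MK_0$ the path is identically zero and $\sigma=0$. If $v\le\min\{1/2,\tm\log(1/\delta)/(3n)\}$, then under $\MK_v$ the first $n$ states are zero with probability $(1-\gamma v)^n\ge e^{-2\gamma vn}>\delta$. So the interval computed from the zero path contains every such $v$. An estimator that stops after $n$ steps on this path cannot be within $\varepsilon$ of both $0$ and $3\varepsilon$. Hence $3\varepsilon>\tm\log(1/\delta)/(3n)$.
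\end{proof}

\section{Probability inequalities}
\label{sec:ineq}
We first recall the Rosenthal--Burkholder inequality \citep[Theorem~4.1]{pinelis1994}. If $(d_k)$ are martingale increments with respect to a filtration $(\mathcal F_k)$, then for $p\ge2$,
\begin{equation}
\label{eq:rosenthal}
\Bigl\|\sum_kd_k\Bigr\|_p\lesssim\sqrt p\,\Bigl\|\Bigl(\sum_k\PE[d_k^2\mid\mathcal F_{k-1}]\Bigr)^{1/2}\Bigr\|_p+p\,\bigl\|\max_k|d_k|\bigr\|_p .
\end{equation}

In this section we assume A\ref{as:uge}. We let $D$ be any measurable function of a block with $|D|\le1$ and $\PE_wD(Y_1)=0$ for all $w\in\Zset$. We put $D_j=D(Y_j)$ and $s^2=\PE_\pi D_1^2$, and define $S$ and $\PP_\vartheta$ as in Section~\ref{sec:decomp}, for any $N$.

Let $\MQ=\MK^m$ and $\Pi h=\pi(h)$. The operator $\MQ-\Pi$ has norm at most $1/32$ on bounded functions and at most $2$ on $L^1(\pi)$. By the Riesz--Thorin theorem, its norm on $L^2(\pi)$ is at most $1/4$. For $a\in\mathbb C$ define
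\[
\cK_ah(w)=\PE_w[e^{aD_1}h(Z_m)] .
\]
The next lemma is a time-inhomogeneous form of the operator method of \citet{nagaev1957}. We track the $L^2(\pi)$ norm together with the supremum norm. This makes the cubic error proportional to $s^2$, and is the reason that no lower bound on $\sigma$ is needed.

\begin{lemma}
\label{lem:operator}
There is a universal $\alpha_0>0$ and, for each $L$, a holomorphic function $\Lambda$ of $(a_1,\dots,a_L)$ with the following property. If $\max_j|a_j|\le\alpha\le\alpha_0$ and $\cK=\cK_{a_1}\cdots\cK_{a_L}$, then
\[
\Bigl|\Lambda-\frac{s^2}2\sum_ja_j^2\Bigr|\lesssim\alpha^3s^2L,\qquad
\|e^{-\Lambda}\cK\1-1\|_\infty\le4\alpha^2,\qquad
\|e^{-\Lambda}\cK\|_{\infty\to\infty}\lesssim1 .
\]
\end{lemma}
\begin{proof}
Let $\hat g(w)=\PE_wD_1^2\in[0,1]$, so that $\pi(\hat g)=s^2$ and $\|\hat g\|_{L^2(\pi)}\le s$. For $|a|\le\alpha$ we have $|\cK_a\1-1|\le\alpha^2\hat g$ and $\pi(\cK_a\1)=1+a^2s^2/2+O(\alpha^3s^2)$. If $\pi(r)=0$, then $|e^{aD}-1|\le2\alpha|D|$ gives
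\begin{equation}
\label{eq:contract}
|\pi(\cK_ar)|\le2\alpha s\|r\|_{L^2(\pi)},\qquad\|(\mathrm{Id}-\Pi)\cK_ar\|\le(1/4+4\alpha)\|r\| .
\end{equation}
The second bound holds both in the supremum norm and in $L^2(\pi)$.

Starting from $r_L=0$, define
\[
\varkappa_j=\pi(\cK_{a_j}(1+r_j)),\qquad r_{j-1}=\varkappa_j^{-1}(\mathrm{Id}-\Pi)\cK_{a_j}(1+r_j).
\]
Then $\cK_{a_j}(1+r_j)=\varkappa_j(1+r_{j-1})$ and $\pi(r_{j-1})=0$. Suppose that $\|r_j\|_\infty\le4\alpha^2$ and $\|r_j\|_{L^2(\pi)}\le4\alpha^2s$. By \eqref{eq:contract},
\[
\varkappa_j=1+a_j^2s^2/2+O(\alpha^3s^2).
\]
The same two bounds then hold for $r_{j-1}$, because $2+4(1/4+4\alpha)\le4|\varkappa_j|$ for small $\alpha_0$. The first two claims follow with $\Lambda=\sum_j\log\varkappa_j$.

For the third claim, let $h_L=h$ and $h_{j-1}=\varkappa_j^{-1}\cK_{a_j}h_j$. Write $h_j=c_j(1+r_j)+v_j$ with $\pi(v_j)=0$. Then
\[
c_{j-1}-c_j=\varkappa_j^{-1}\pi(\cK_{a_j}v_j),\qquad v_{j-1}=\varkappa_j^{-1}(\mathrm{Id}-\Pi)\cK_{a_j}v_j-(c_{j-1}-c_j)r_{j-1}.
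\]
By \eqref{eq:contract}, $|c_{j-1}-c_j|\le3\alpha\|v_j\|_\infty$ and $\|v_{j-1}\|_\infty\le\|v_j\|_\infty/2$. Hence $\|h_0\|_\infty\lesssim\|h\|_\infty$.
\end{proof}

\begin{lemma}
\label{lem:linear}
Let $\omega\in[-1,1]^N$ be supported in an interval of length $L$, and let $\alpha_0$ be small enough.
\begin{enumerate}[(i)]
\item For complex $\zeta$ and $\alpha>0$ with $|\zeta|\le\alpha\le\alpha_0/2$,
\[
\bigl|\PE[e^{\zeta S}\{(\omega\cdot D)^2-s^2|\omega|^2\}]\bigr|\lesssim(1+\alpha s^2L)^2\,|\PE e^{\zeta S}| .
\]
\item For $0\le\vartheta\le\alpha_0/2$ and $p\ge2$, we have $\|\omega\cdot D\|_{p,\vartheta}\lesssim\vartheta s^2L+\sqrt{ps^2L}+p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|\zeta|,|t|\le\varrho\le\alpha_0/2$. We apply Lemma~\ref{lem:operator} separately to the blocks before, inside and after the interval. This gives
\[
\PE e^{\zeta S+t\omega\cdot D}=e^{\Lambda_1+\Lambda_2(t)+\Lambda_3}(1+O(\varrho^2)),
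\]
where $\Lambda_1$ and $\Lambda_3$ do not depend on $t$. Consequently,
\[
\ell(t):=\log\frac{\PE e^{\zeta S+t\omega\cdot D}}{\PE e^{\zeta S}}=s^2t\zeta\sum_j\omega_j+\frac{s^2t^2}2|\omega|^2+\eta(t),
\]
where $\eta$ is holomorphic, $\eta(0)=0$ and $|\eta(t)|\lesssim\varrho^3s^2L+\varrho^2$.

Cauchy's estimates with $\varrho=\alpha$ give $|\ell'(0)|+|\ell''(0)-s^2|\omega|^2|\lesssim1+\alpha s^2L$. Since $\PE[e^{\zeta S}(\omega\cdot D)^2]=\{\ell''(0)+\ell'(0)^2\}\PE e^{\zeta S}$, we obtain (i).

For (ii), take $\zeta=\vartheta$, real $t$ and $\varrho=\max(\vartheta,|t|)$. The Schwarz lemma gives $|\eta(t)|\lesssim|t|(\varrho^2s^2L+\varrho)$. Thus $\ell(t)\le C|t|(1+\vartheta s^2L)+Ct^2s^2L$ for $|t|\le\alpha_0/2$. Chernoff's bound and integration of the tail give the claim.
\end{proof}

\begin{lemma}
\label{lem:positive}
Let $\varphi$ be a $[0,1]$-valued function of a block with $\PE_\pi\varphi(Y_1)=s^2$. Then $\|\sum_{j\le N}\varphi(Y_j)\|_p\lesssim Ns^2+p$ for all $p\ge1$.
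\end{lemma}
\begin{proof}
Let $\bar\varphi(w)=\PE_w\varphi(Y_1)$ and $v=\sum_{i\ge0}\MQ^i(\bar\varphi-s^2)$. Then $\|v\|_\infty\le4/3$ and $\|v\|_{L^2(\pi)}\le4s/3$. The function $D'(Y_1)=\{\varphi(Y_1)-s^2+v(Z_m)-v(Z_0)\}/4$ satisfies $|D'|\le1$, $\PE_wD'=0$ and $\PE_\pi D'^2\le s^2$. Since $\sum_j\varphi(Y_j)=Ns^2+4\sum_jD'(Y_j)+O(1)$, the claim follows from Lemma~\ref{lem:linear}(ii) applied to $D'$.
\end{proof}

The last lemma is a form of Esseen's classical smoothing and concentration inequalities.

\begin{lemma}
\label{lem:smooth}
Let $\mu,\nu$ be finite positive measures on $\mathbb R$ with Fourier transforms $\hat\mu,\hat\nu$. Let $\theta,a_0\in(0,1]$ and $y\in\mathbb R$. With constants depending only on $a_0$,
\begin{enumerate}[(i)]
\item $\displaystyle\mu([y,y+1])\lesssim\int_{-a_0}^{a_0}|\hat\mu(a)|\,\rmd a$;
\item $\displaystyle\Bigl|\int_{(y,\infty)}e^{-\theta(t-y)}(\mu-\nu)(\rmd t)\Bigr|\lesssim\int_{-a_0}^{a_0}\Bigl\{\frac{|\hat\mu(a)-\hat\nu(a)|}{|\theta+\rmi a|}+|\hat\nu(a)|\Bigr\}\rmd a$.
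\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be the probability density proportional to $\{\sin(a_0t/4)/t\}^4$. It is bounded below on $[-1,1]$, has a finite first absolute moment, and $\hat\chi$ is supported in $[-a_0,a_0]$. Fourier inversion of $\mu*\chi$ at $y$ gives (i).

Let $\varphi(t)=e^{-\theta(t-y)}\1\{t>y\}$, so that $|\hat\varphi(a)|=1/|\theta+\rmi a|$. By Fourier inversion, $|\int\varphi*\chi\,\rmd(\mu-\nu)|$ is bounded by the integral of the first term in (ii). Since $\varphi$ has total variation $2$,
\[
\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\varphi-\varphi*\chi|\lesssim\int(1+|v|)\chi(v)\,\rmd v\lesssim1 .
\]
So (i) gives $\int|\varphi-\varphi*\chi|\,\rmd(\mu+\nu)\lesssim\int_{-a_0}^{a_0}(|\hat\mu|+|\hat\nu|)\,\rmd a$. We conclude using $|\hat\mu|\le|\hat\nu|+2|\hat\mu-\hat\nu|/|\theta+\rmi a|$.
\end{proof}

\end{document}
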